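# ROUNDING AND REPAIRING: A SMALLER ADDITIVE ERROR FOR ROUTING IN UNDIRECTED GRAPHS

Claude

*Autonomous unpublished manuscript*

We consider the additive error incurred in rounding a fractional routing in a connected undirected graph with $m$ edges. Each net has at most $\ln m$ pins and may be connected by any tree; this includes unit-demand multicommodity flow. We give a randomized polynomial-time algorithm that turns fractional congestion $C$ into integral congestion $C+O(\sqrt{C\log\log m})+(\log m)^{O(1)}$. Once $C$ exceeds a fixed power of $\log m$, this improves the error $O(\sqrt{C\log m})$ of Raghavan and Thompson. We also show that for $C=\lceil(\ln m)^a\rceil$, with any fixed $a\ge1$, an error of order $\sqrt C/\log\log m$ can be unavoidable.

## 1. General Outline

Let $G=(V,E)$ be a connected undirected graph with $m$ edges. A *net* is a set of at least two vertices, its *pins*. A *tree for the net* is a tree that contains the pins and has no other leaves. An *integral routing* chooses one tree for each net, and a *fractional routing* chooses a probability distribution on such trees. The *load* of an edge is the expected number of chosen trees containing it. The *congestion* is the largest load.

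Raghavan and Thompson [19, Theorems 2.1 and 3.1] showed that independent random choices turn fractional congestion $C=\Omega(\log m)$ into integral congestion $C+O(\sqrt{C\log m})$. Later improvements of this error depend on the length $L$ of the longest path. There is an additive bound $O(L)$ [14], and a bound $O(\sqrt L\log m)$ [5]. The local lemma replaces $\log m$ by $\log L$ [12], [16]. For small $C$, the resulting approximation ratio $O(\log m/\log\log m)$ is optimal in directed graphs [8], while the known lower bound in undirected graphs is $\Omega(\log\log m/\log\log\log m)$ [3]. We know of no published improvement of the additive error for arbitrary undirected graphs and long paths.

We replace $\log m$ by $\log\log m$, at the price of an additive polylogarithmic term, for nets of at most $\ln m$ pins. No assumption is made on path lengths or connectivity. The algorithm may output trees outside the support of the fractional routing. It therefore applies to the flow problem of [19, Section 3], and to the problem of [19, Section 2] when the nets are small and all trees are allowed. It does not apply to prescribed lists of trees.

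The idea is to round once, and then to let a linear program reroute a small fraction of the traffic. By duality, the repair can fail only because of a length function under which almost all our paths are almost shortest. We show that such a function cannot concentrate on the rare edges with large errors.

Re-solving the relaxation during rounding was studied in [15]. Separating small cuts from large ones is an idea from [2] and [7]. Our count of weakly correlated bad events follows a pattern due to Beck [6].

We use two known results. For a weight vector $p$, write $\langle a,b\rangle_p=\sum_jp_ja_jb_j$ and $\|a\|_p=\langle a,a\rangle_p^{1/2}$.

**Theorem 1.1.** (Bansal [4]). *Let the coordinates of $p\in[0,1]^N$ be partitioned into classes, each of sum one. Let $A$ be a 0–1 matrix with column sums at most $d$. In randomized polynomial time one can sample $X\in\{0,1\}^N$ with a single one in each class and $\|A(X-p)\|_\infty\le4d$. For an absolute constant $c_0$, every vector $a$ and every $x>0$,*

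$$\Pr\big[\,|\langle a,X-p\rangle|>c_0(\|a\|_p\sqrt x+\|a\|_\infty x)\,\big]\le2e^{-x}.\tag{1.1}$$

This is [4, Theorem 1.2] with slack $1/4$. The underlying iterated rounding preserves the class sums and the rows having more than $4d$ fractional variables. The number of these constraints is at most $3/4$ of the number of fractional variables.

Write $\delta(S)$ for the set of edges *crossing* $S\subseteq V$, that is, having exactly one end in $S$.

**Theorem 1.2.** (Räcke [18]; Harrelson, Hildrum and Rao [11]). *One can compute in polynomial time a laminar family $\mathcal S$ of vertex sets, with each vertex in $O(\log m)$ members, that has the following property. Any system of demands between pairs of vertices that sends at most $|\delta(S)|$ across every $S\in\mathcal S$ can be routed fractionally with congestion $(\log m)^{O(1)}$.*

Section 2 gives the algorithm and reduces its analysis to one inequality. Sections 3 and 4 prove that inequality. Section 5 contains the lower bound, and Section 6 discusses the remaining gaps.

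## 2. The Algorithm

We are given a fractional routing of congestion at most $C$. Choose an integer $\lambda=(\log m)^{O(1)}$ that exceeds $10\ln m$, $c_0^2$, and both bounds in Theorem 1.2. Put

$$Q=\lambda^3,\qquad D=\lambda^4,\qquad K_1=\lambda^{11},\qquad K_2=\lambda^{21}.$$

The notation $\tilde O$ hides absolute powers of $\lambda$. We assume that $m$ is large and that $C\ge\lambda^{c_2}$. The constant $c_2$ is chosen last, large enough to absorb these powers; for example, $\tilde O(C^{1/4})\le\sqrt C$. In all other cases we use independent rounding.

The algorithm has four phases:

(1) Shortening the fractional routing.
(2) Cutting its trees into pieces.
(3) Rounding.
(4) Repairing.

*Shortening:* Among the fractional routings that increase no load, find one of minimum total load. Denote its loads by $f(e)$ and its tree weights by $p_T$. This linear program and the one in phase (4) can be solved by the ellipsoid method. Their dual separation problems are Steiner tree problems with at most $\ln m$ pins, which take polynomial time [10].

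By duality, there are lengths $\ell_0\ge1$ for which every tree in the support is a shortest tree for its net. Split each tree $T$ at its pins and its vertices of degree at least three. This gives at most $\lambda$ paths, called *branches*, which we orient arbitrarily. For a branch $P$ of $T$, put $p_P=p_T$. Every branch is an $\ell_0$-shortest path, and minimality also gives:

(2.1) If edge-disjoint subpaths of the branches of $T$ are replaced by walks with the same ends and the same $\ell_0$-lengths, the result uses no edge twice.

*Cutting:* Fix a branch $P$ and $K\in\{K_1,K_2\}$. A set $S\in\mathcal S$ is *$K$-small* if $|\delta(S)|\le K$. It is *$K$-free* for $P$ if it also contains neither end of $P$. An edge of $P$ is a *$K$-link* if no $K$-free set contains both its ends.

The *$K$-pieces* of $P$ are its $K$-links and the nontrivial subpaths left when these are deleted. The *cell* of a link is the edge itself. The cell of any other piece is the maximal $K$-free set containing it. Every $K_2$-link is a $K_1$-link, so the $K_1$-pieces refine the $K_2$-pieces.

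*Mark* the edges of $P$ that cross a $K_2$-small set containing an end of $P$. There are at most $2\lambda K_2$ of them, and by laminarity they are $K_2$-links. Call a $K_2$-piece *remote* if it is not a marked edge, and the next $2D$ $K_2$-links on each side of it exist and are unmarked. The other $K_2$-pieces are the *near pieces* of $P$; there are $\tilde O(1)$ of them. The $K_1$-pieces inside remote pieces are the *far pieces*.

The near and far pieces partition $P$. The *type* of such a piece records whether it is near or far, its cell, and its first and last vertices. A piece whose cell is a set $Y$ is preceded and followed by edges of $\delta(Y)$. Hence a cell has at most $K_1^2$ far types, whose pieces have total weight at most $K_1C$. The same holds for near types with $K_2$. The cells containing a given edge form a chain of at most $\lambda$ members. Thus each edge lies in the cells of $\tilde O(1)$ types.

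Let $a_\tau(T)\in\{0,1\}$ indicate that $T$ has a piece of type $\tau$, and put $n_\tau=\langle a_\tau,p\rangle$. A *random piece* of type $\tau$ is drawn with probabilities proportional to the weights. Let $g_\tau(e)$ be the probability that it contains $e$. Then $f=\sum_\tau n_\tau g_\tau$, and (2.1) gives

$$\sum_\tau a_\tau(T)g_\tau(e)\le1.\tag{2.2}$$

*Rounding:* Apply Theorem 1.1, with one class for each net and one row $a_\tau$ for each near type. This selects a tree for each net. Put

$$\xi_\tau=\langle a_\tau,X-p\rangle,\qquad F=f+\sum_\tau\xi_\tau g_\tau.$$

For near types, $|\xi_\tau|=\tilde O(1)$.

*Repairing:* Put $\varepsilon=1/\lambda$. Find a fractional routing whose loads $f'$ minimize

$$\max_e\big[(1-\varepsilon)F(e)+\varepsilon f'(e)-f(e)\big].\tag{2.3}$$

Each net, independently with probability $\varepsilon$, discards its selected tree and draws a new one from this routing.

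Let $N_\tau$ be the number of pieces of type $\tau$ in the trees not discarded. By the integrality of single-commodity flows, these pieces can be replaced by $N_\tau$ paths with the same ends and with loads at most $\lceil N_\tau g_\tau(e)\rceil$. Make these replacements, and delete redundant edges from each net.

**Theorem 2.1.** *There is an absolute constant $c$ with the following property. Let $G$ be a connected undirected graph with $m\ge16$ edges, and let every net have at most $\ln m$ pins. Given a fractional routing of congestion at most $C$, the algorithm runs in randomized polynomial time. With probability at least $1/2$, it finds an integral routing in which every load exceeds the given fractional load by at most*

$$c\sqrt{C\ln\ln m}+c(\ln m)^{c}.\tag{2.4}$$

For lengths $\ell\ge0$, define the *slack* $\operatorname{sl}(R)$ of a walk $R$ to be its length minus the distance between its ends. The slacks of edge-disjoint subwalks of $R$ sum to at most $\operatorname{sl}(R)$. Put

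$$\gamma=\gamma(\ell)=\sum_Pp_P\operatorname{sl}(P),$$

where the sum is over all branches. The next statement is proved in Section 4.

**Proposition 2.2.** *There is a $\Delta=O(\sqrt{C\ln\lambda})$ for which the following holds with probability at least $1-2/m^2$. We have $\|F-f\|_\infty=\tilde O(\sqrt C)$, and for all $\ell\ge0$ with $\|\ell\|_1=1$,*

$$\langle\ell,F-f\rangle\le\Delta+\varepsilon\gamma(\ell).\tag{2.5}$$

**Proof of Theorem 2.1.** If $m$ is bounded or $C<\lambda^{c_2}$, the error $O(\sqrt{C\ln m}+\ln m)$ of independent rounding is within (2.4). Otherwise, suppose that the conclusion of Proposition 2.2 holds.

For any $\ell$, replacing all branches by shortest paths gives a fractional routing of total length at most $\langle\ell,f\rangle-\gamma$. By (2.5) and the minimax theorem, the optimum of (2.3) is at most $\Delta$. It follows that $\varepsilon F(e)$ and $\varepsilon f'(e)$ are both at most $\varepsilon C+\tilde O(\sqrt C)\le2\varepsilon C$.

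Fix an edge $e$. Charge a net the left side of (2.2) if it keeps its tree. Otherwise charge it the indicator that its new tree contains $e$. The charges are independent and lie in $[0,1]$, and their total has mean at most $f(e)+\Delta$. Comparing each charge with its value when the tree is kept bounds the total variance by $\varepsilon(F(e)+f'(e))\le4\varepsilon C$.

By Bernstein's inequality, with probability at least $1-1/m$ no edge's total exceeds its mean by more than $O(\sqrt C)$. The ceilings add at most one for each of $\tilde O(1)$ types. Finally, $\ln\lambda=O(\ln\ln m)$. ∎

## 3. Blocks and Hubs

In this section we fix $\ell\ge0$ with $\|\ell\|_1=1$ and $\gamma\le C/Q$. Distances and diameters refer to $\ell$. Theorem 1.2 and linear programming duality give numbers $y_S\ge0$ such that

$$\operatorname{dist}(u,v)\le\sum_{S\text{ separates }u,v}y_S,\qquad\sum_{S\in\mathcal S}y_S|\delta(S)|\le\lambda.\tag{3.1}$$

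Put $y(e)=\sum_{S:\,e\in\delta(S)}y_S$, so that $\sum_ey(e)\le\lambda$.

**Lemma 3.1.** *Let $R_1,R_2,\ldots$ be disjoint sets of edges of a path $R$, and let the edges of $R_j$ have both ends in a vertex set $B_j$. Then*

$$\sum_j\big(\ell(R_j)-\operatorname{diam}B_j\big)^+\le\operatorname{sl}(R).$$

**Proof.** Walk along $R$, recording the greatest distance from the start reached so far. Let $h(e)\le\ell(e)$ be the amount by which $e$ raises this record. Then $\sum_e(\ell(e)-h(e))\le\operatorname{sl}(R)$. The edges of $R_j$ raise the record over non-overlapping intervals, all within the range of distances from the start to $B_j$. Hence $h(R_j)\le\operatorname{diam}B_j$. ∎

Fix $K\in\{K_1,K_2\}$, and cut every branch after each $D$-th $K$-link. The parts are its *$K$-blocks*. A block $W$ is *far* if it contains an edge of a far piece. In that case let $W^+$ be the union of $W$ and its two neighbouring blocks. By the definition of remote pieces, each of the three blocks has $D$ links, and $W^+$ has no marked edge.

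**Lemma 3.2.** *Each far $K$-block $W$ can either be declared* noisy *or be given a* hub *$S\in\mathcal S$, so that:*

(a) *the hub is crossed by $W^+$ and is not $K$-small;*

(b) *the set $B_S$ of all vertices of blocks with hub $S$ has diameter at most $48\lambda Dy_S$;*

(c) $\sum_Pp_P\sum_{W\subseteq P\text{ noisy}}\ell(W)=O(C/Q)$.

**Proof.** Let $W$ lie on $P$. Let $\mathcal H(W)$ consist of the members of $\mathcal S$ that are crossed by $W^+$ and lie in no set free for $P$. By laminarity, only links of $P$ cross such sets, so $|\mathcal H(W)|\le6\lambda D$. None of these sets is $K$-small, since $W^+$ has no marked edge. Put

$$H=\sum_{S\in\mathcal H(W)}y_S,\qquad\nu=\operatorname{sl}(W^+)+\frac1D\sum_{e\in W^+}y(e).$$

Suppose that $S'\in\mathcal S$ contains an end of a link $e$ of $W^+$. Then one of the following holds:

(i) $S'$ lies in a free set, and so $e$ crosses $S'$;
(ii) $S'\in\mathcal H(W)$;
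(iii) $S'$ contains all of $W^+$.

In the blocks before and after $W$, choose links $e^-$ and $e^+$ of least $y$-value. Let $u^-$ and $u^+$ be ends of these links. A set separating $u^-$ from $u^+$ falls under (i) or (ii). By (3.1), their distance is at most $y(e^-)+y(e^+)+H$. The subpath between them contains $W$, and its length is therefore at most $\nu+H$.

Declare $W$ noisy if $H\le\nu$; then $\ell(W)\le2\nu$. The sets $W^+$ on a branch fall into three edge-disjoint families. So the sum in (c) is at most $6(\gamma+\lambda C/D)=O(C/Q)$.

Otherwise let the hub be a member $S$ of $\mathcal H(W)$ with the largest $y_S$. Then (a) holds, and $\nu<H\le6\lambda Dy_S$.

Let $W'$, on a branch $P'$, have the same hub, with corresponding quantities $u'^-,\nu',H'$. Consider a set $S'$ that contains $u^-$ but not $u'^-$ and falls under (iii) for $W$. It contains both ends of an edge crossing $S$, so $S\subset S'$. Thus $S'$ lies in no set free for $P'$. Also $W'^+$ meets $S$ and contains $u'^-$, so it crosses $S'$. Hence $S'\in\mathcal H(W')$.

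This and the symmetric argument give $\operatorname{dist}(u^-,u'^-)\le\nu+H+\nu'+H'$. Any vertex of $W$ is therefore within $2(\nu+H+\nu'+H')\le48\lambda Dy_S$ of any vertex of $W'$. ∎

Let $f_Y(e)$ be the total weight of the far pieces with cell $Y$ that contain $e$. The next lemma says that a typical edge receives appreciable weight from only a bounded number of cells. It is the reason for using two thresholds.

**Lemma 3.3.** $\displaystyle\sum_e\ell(e)\sum_Y\min\{f_Y(e),C/Q\}=O(C/Q)$.

**Proof.** Apply Lemma 3.2 with $K=K_2$. By (c), we may discard every passage of a far piece through an edge of a noisy block of its branch.

For each edge $e$ with a surviving passage, choose one whose cell $Y_0(e)$ is smallest. Let $P_0$ be its branch, $W$ its block, and $S(e)$ the hub of $W$. The cells $Y_0(e)$ contribute at most $C/Q$ in all. It remains to bound

$$\sum_e\ell(e)\sum_{Y\supsetneq Y_0(e)}f_Y(e).\tag{3.2}$$

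A cell $Y$ contributing to the inner sum is $K_1$-small. It contains an end of $P_0$, since otherwise the cell of $P_0$ at $e$ would contain $Y$. As $W^+$ has no marked edge, it lies inside $Y$. Since $W^+$ crosses $S(e)$, we obtain $S(e)\subset Y$.

On each branch, group the edges at which it contributes to (3.2) according to $S(e)$, and apply Lemma 3.1 with the sets $B_S$. A branch with a nonempty group for $S$ crosses a $K_1$-small set containing $S$. Such branches have total weight at most $\lambda K_1C$. Hubs are not $K_2$-small, so their values $y_S$ sum to at most $\lambda/K_2$. Hence (3.2) is at most

$$\gamma+\lambda K_1C\cdot48\lambda D\cdot\lambda/K_2=O(C/Q).\qquad∎$$

## 4. Lanes

A cell may have very many edges, each with its own rounding error. We now transfer these errors to a few sampled paths, along which they change only rarely. The construction is used only in the analysis, and it depends on neither $X$ nor $\ell$.

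*The sample:* Sample each branch $P$ independently with probability $Qp_P/C$. The far pieces with cell $Y$ on sampled branches are the *lanes* of $Y$. Let $q_Y(e)$ be the number of them that contain $e$. Put $\omega_Y(e)=\min\{1,9/q_Y(e)\}$, with value $1$ if $q_Y(e)=0$.

The sample is *regular* if every edge is on at most $2Q$ sampled branches, and $q_Y(e)\ge1$ whenever $f_Y(e)\ge C/\lambda^2$. By Chernoff's bound this has probability at least $1-m^{-5}$. A cell then has at most $\kappa=2QK_1$ lanes. The definitions that follow assume a regular sample.

A *slot* $z$ is a lane together with one of its edges, and $\ell(z)$ is the length of that edge. For $\|\ell\|_1=1$,

$$\sum_z\ell(z)\le2Q.\tag{4.1}$$

*Rides:* Let $\rho$ be a far piece with cell $Y$. Both $\rho$ and the lanes of $Y$ are $\ell_0$-shortest paths. So the common edges of $\rho$ and a lane occur in the same order on both, after reversing the lane if necessary. Apply the following procedure, starting with $I=\rho$.

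(1) Let $r$ be the number of lanes of $Y$ that share an edge with $I$. If $r=0$, stop.

(2) Call such a lane *central* if the part of $I$ before the first common edge, and the part after the last, each share edges with at most $2r/3$ lanes. Choose a central lane uniformly at random.

(3) Replace the portion of $I$ from the first common edge to the last by the corresponding portion of the lane. Call this a *ride*. Recurse on the two remaining parts of $I$.

Ordering the lanes by first common edge shows that more than $2r/3$ of them satisfy the first condition in (2). The same holds for the second condition, so more than $r/3$ lanes are central.

Let $R(\rho)$ be the result. It has the same ends and $\ell_0$-length as $\rho$. Any edge of $\rho$ that was not replaced has $q_Y(e)=0$.

**Lemma 4.1.** *The path $R(\rho)$ has at most $\kappa^2$ rides. Let $w_z(\rho)$ be the probability that a ride uses the slot $z$. For any $\ell\ge0$, let $s_Y$ be the total slack of the lanes of $Y$. Then*

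$$-\operatorname{sl}(\rho)\le\ell(R(\rho))-\ell(\rho)\le s_Y,\tag{4.2}$$

$$\sum_z\ell(z)w_z(\rho)^2\le\sum_{e\in\rho}\omega_Y(e)\ell(e)+s_Y.\tag{4.3}$$

**Proof.** A call with $r$ lanes makes at most $r^2$ rides, by induction from $1+2\lfloor2r/3\rfloor^2\le r^2$. A ride exceeds the portion it replaces by at most its own slack, and rides on one lane are edge-disjoint. This gives the upper bound in (4.2). The lower bound is immediate.

Fix a lane $\pi$ and an edge $e\in I$ with $q=q_Y(e)\ge1$. We claim that a call with $r$ lanes replaces $e$ by a ride on $\pi$ with probability at most $9/q-6/r$. The call itself does so with probability at most $3/r$. By induction, later calls do so with probability at most $9/q-9/r$, which is nonnegative because $r\ge q$. This proves the claim.

Now divide $\rho$ and $\pi$, from their first common edge to their last, into corresponding segments: the common edges and the gaps between them. All slots of a segment $\pi'$ have the same value $w$ of $w_z(\rho)$. It is the probability that the corresponding segment $\rho'$ is replaced by a ride on $\pi$. By the claim, $w\le\omega_Y(e)$ for every $e\in\rho'$. Therefore

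$$w^2\ell(\pi')\le w\sum_{e\in\rho'}\omega_Y(e)\ell(e)+\operatorname{sl}(\pi').$$

Sum over all lanes and segments. For each $e$, the values $w$ that multiply $\ell(e)$ are probabilities of disjoint events. This gives (4.3). ∎

*The error vectors:* For a far type $\tau$, let $R_\tau=R(\rho)$, where $\rho$ is a random piece of type $\tau$. Let $w_z(\tau)$ be the probability that $R_\tau$ rides $z$. Let $g'_\tau(e)\le g_\tau(e)$ be the probability that $R_\tau$ retains $e$ as an unreplaced edge of $\rho$.

Along a lane, the vector $(w_z(\tau))_\tau$ has total $\ell_1$-variation at most $2\kappa^2K_1^2$. So the lane can be cut into $\tilde O(1)$ runs, each of variation at most $\eta=1/(\lambda QK_1)$. Let $\bar w_z(\tau)$ be the minimum of $w_{z'}(\tau)$ over the run containing $z$. Define vectors indexed by trees:

$$v_e=\sum_{\tau\text{ far}}g'_\tau(e)a_\tau,\qquad u_z=\sum_{\tau\text{ far}}\bar w_z(\tau)a_\tau,\qquad\sigma_z=\|u_z\|_p.$$

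Each lane has only $\tilde O(1)$ distinct vectors $u_z$. By (2.1), at most one piece of a given tree has a type with $w_z(\tau)>0$. Hence

$$\|u_z\|_\infty\le1,\qquad\sigma_z^2=\sum_\tau n_\tau\bar w_z(\tau)^2.$$

By (2.2) and regularity, $\|v_e\|_\infty\le1$ and $\langle v_e,p\rangle\le C/\lambda$.

*Groups:* For each $S\in\mathcal S$ that is not $K_1$-small, divide $\delta(S)$ into at most $2|\delta(S)|/K_1$ bundles of at most $K_1$ edges. Each bundle defines a *group of $S$*. The group consists of the slots in those far $K_1$-blocks $W$ of sampled branches for which $W^+$ uses an edge of the bundle.

A group involves at most $6QK_1$ blocks, each with at most $2D$ pieces. So it has $\tilde O(1)$ distinct vectors $u_z$. There are $\tilde O(m)$ groups.

Put $t=c_1\sqrt{\ln\lambda}$ for a large constant $c_1$. Call a slot *bad* if

$$\langle u_z,X-p\rangle>t\sigma_z+\langle u_z,p\rangle/\sqrt C+\sqrt C/Q.\tag{4.4}$$

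Call two slots *weakly correlated* if $\langle u_z,u_{z'}\rangle_p\le\sigma_z\sigma_{z'}/\lambda$.

**Lemma 4.2.** *Choose the sample and $X$ independently. With probability at least $1-m^{-2}$, the sample is regular and:*

(a) $|\xi_\tau|\le c_0(\sqrt{\lambda n_\tau}+\lambda)$ *for every type;*

(b) $\langle v_e,X-p\rangle=O(\sqrt C)$ *for every edge;*

(c) *every bad slot satisfies*

$$\langle u_z,X-p\rangle\le2\lambda\sigma_z,\qquad\sigma_z\ge\frac{\sqrt C}{2\lambda Q},\qquad\langle u_z,p\rangle\le\lambda\sqrt C\,\sigma_z;$$

(d) *no group contains $\lambda$ bad slots that are pairwise weakly correlated.*

**Proof.** Fix a regular sample. Apply (1.1) with $x=\lambda$ to the $\tilde O(m)$ vectors $a_\tau,v_e,u_z$. This gives (a), (b), and

$$\langle u_z,X-p\rangle\le\lambda\sigma_z+\sqrt C/(2Q).$$

Comparison with (4.4) gives (c).

For (d), take $\lambda$ pairwise weakly correlated slots of one group, each with $\sigma_z\ge\sqrt C/(2\lambda Q)$. The sum $a$ of their vectors $u_z/\sigma_z$ satisfies $\|a\|_p^2\le2\lambda$ and $\|a\|_\infty=\tilde O(C^{-1/2})$. If all the slots are bad, then $\langle a,X-p\rangle>\lambda t$.

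By (1.1) with $x=\lambda t^2/(8c_0^2)$, this has probability at most $2\lambda^{-c_1^2\lambda/(8c_0^2)}$. There are at most $m\lambda^{O(\lambda)}$ choices of the group and the vectors, with an implied constant independent of $c_1$. A union bound completes the proof when $c_1$ is large. ∎

**Proof of Proposition 2.2.** With probability at least $1-2/m^2$, the vector $X$ is such that the event of Lemma 4.2 has probability at least $1/2$ over the sample. Fix such an $X$. By (a), $\|F-f\|_\infty=\tilde O(\sqrt C)$.

Fix $\ell$. If $\varepsilon\gamma\ge\|F-f\|_\infty$, then (2.5) is trivial. We may therefore assume that $\gamma=\tilde O(\sqrt C)$, so Section 3 applies. Use Lemma 3.2 with $K=K_1$.

*Choosing a sample.* If $q$ is a sum of independent Bernoulli variables with mean $\mu$, then

$$\mathbb E\frac1{1+q}\le\int_0^1e^{-\mu(1-x)}\,dx\le\frac1\mu.$$

Hence $f_Y(e)\,\mathbb E\,\omega_Y(e)\le18\min\{f_Y(e),C/Q\}$. Also, $s=\sum_Ys_Y$ has mean at most $Q\gamma/C$.

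By Lemmas 3.2(c) and 3.3 and Markov's inequality, the following three bounds hold together with probability at least $7/10$:

$$s=\tilde O(C^{-1/2}),\qquad\sum_{z\text{ in a noisy block}}\ell(z)=O(1),\qquad\sum_{Y,e}\ell(e)f_Y(e)\omega_Y(e)=O(C/Q).\tag{4.5}$$

Fix a sample satisfying both (4.5) and Lemma 4.2. By (4.3) and Jensen's inequality,

$$\sum_z\ell(z)\sigma_z^2\le O(C/Q)+K_1Cs=O(C/Q).\tag{4.6}$$

For a branch $P$, let $R(P)$ be obtained by replacing each far piece independently by a copy of $R_\tau$, where $\tau$ is its type. By (4.2), these replacements raise the expected total weighted length by at most $K_1Cs=\tilde O(\sqrt C)$. Consequently

$$\sum_Pp_P\,\mathbb E\operatorname{sl}(R(P))=\tilde O(\sqrt C),\qquad\sum_z\ell(z)\langle u_z,p\rangle\le2C.\tag{4.7}$$

*Transferring the error.* Put $d_\tau=\langle\ell,g_\tau\rangle$, so that $\langle\ell,F-f\rangle=\sum_\tau\xi_\tau d_\tau$. The near types contribute $\tilde O(1)$.

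For a far type with cell $Y$, put $d'_\tau=\mathbb E\,\ell(R_\tau)$. Both $d_\tau$ and $d'_\tau$ are at most the total length of the edges in $Y$. So the types with $n_\tau\le\sqrt C$ contribute $\tilde O(C^{1/4})$ to $\sum_\tau|\xi_\tau||d_\tau-d'_\tau|$.

For the other types, (4.2) gives $|d_\tau-d'_\tau|\le s_Y+\gamma_\tau/n_\tau$. Here $\gamma_\tau$ is the weighted slack of the pieces of type $\tau$, and $\sum_\tau\gamma_\tau\le\gamma$. These types contribute

$$\tilde O(\sqrt C\,s+C^{-1/4}\gamma)=\tilde O(C^{1/4}).$$

Now $d'_\tau=\sum_e\ell(e)g'_\tau(e)+\sum_z\ell(z)w_z(\tau)$. Replacing $w$ by $\bar w$ changes $\sum_\tau\xi_\tau d'_\tau$ by at most $2Q\eta\max_{\tau\text{ far}}|\xi_\tau|=O(\sqrt C)$. Using Lemma 4.2(b), we obtain

$$\langle\ell,F-f\rangle\le O(\sqrt C)+\sum_z\ell(z)\langle u_z,X-p\rangle.\tag{4.8}$$

*Slots that are not bad.* By (4.1), (4.6) and Cauchy–Schwarz, $\sum_z\ell(z)\sigma_z=O(\sqrt C)$. Together with (4.1) and (4.7), this shows that these slots contribute $O(t\sqrt C)$ to (4.8).

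*Bad slots in noisy blocks.* By Lemma 4.2(c), (4.5), (4.6) and Cauchy–Schwarz, these contribute $2\lambda\cdot O(\sqrt{C/Q})=O(\sqrt C)$.

*The remaining bad slots.* For each sampled block with a hub $S$, assign its slots to one group of $S$ that contains them. For a group $\Gamma$ of $S$, put $r_\Gamma=48\lambda Dy_S$. The edges of the slots assigned to $\Gamma$ lie in a set of diameter at most $r_\Gamma$. By (3.1),

$$\sum_\Gamma r_\Gamma\le96\lambda^2D/K_1.$$

In each group choose a maximal family of pairwise weakly correlated bad slots. It has fewer than $\lambda$ members. Let $b_\Gamma$ be $\lambda$ times the sum of their vectors $u_z/\sigma_z$. All these vectors are nonnegative, so maximality gives $\sigma_z\le\langle u_z,b_\Gamma\rangle_p$ for every bad slot of $\Gamma$. Lemma 4.2(c) gives

$$\langle b_\Gamma,p\rangle\le\lambda^3\sqrt C,\qquad\|b_\Gamma\|_\infty=\tilde O(C^{-1/2}).$$

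Let $L(P,\Gamma)$ be the expected length of the edges of $R(P)$ that ride slots assigned to $\Gamma$. By Lemma 3.1 and Jensen's inequality,

$$\sum_\Gamma\big(L(P,\Gamma)-r_\Gamma\big)^+\le\mathbb E\operatorname{sl}(R(P)).$$

A tree has at most $\lambda$ branches. Summing over the remaining bad slots and using (4.7), we find

$$\begin{aligned}\sum_z\ell(z)\sigma_z&\le\sum_\Gamma\sum_Tp_Tb_\Gamma(T)\sum_{P\text{ branch of }T}L(P,\Gamma)\\&\le\lambda\cdot\lambda^3\sqrt C\sum_\Gamma r_\Gamma+\tilde O(C^{-1/2})\cdot\tilde O(\sqrt C)\\&=O(\sqrt C/\lambda).\end{aligned}$$

By Lemma 4.2(c), these slots contribute $O(\sqrt C)$ to (4.8). Thus $\langle\ell,F-f\rangle=O(t\sqrt C)$, as required. ∎

## 5. A Lower Bound

We now show that the term $\sqrt C$ is needed even when arbitrary paths are allowed. The graph is a toroidal form of the recursive construction of Abboud, Bodwin and Pettie [1], which builds on Hesse's product [13]. We combine it with a volume bound for rounding error, in the tradition of [17] and [9].

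Let $C$ be a large integer, let $4\le k\le\log_2C$, and put $r=\lceil C^{3/k}\rceil$. Then $2r\le C$.

*The graphs:* We build graphs $H_j$ with $n_j$ inputs and $n_j$ outputs, called *ports*. Certain input–output pairs are *canonical*, and each has a *canonical path*. Every port lies in exactly $C$ canonical pairs, and every edge lies on exactly $C$ canonical paths.

The graph $H_0$ is a single vertex. It serves as each of $n_0=C$ inputs and outputs, and all pairs are canonical.

Given $H_j$, put $M=2rn_j^2$ and $u_a=(a,a^2)\in\mathbb Z_M^2$ for $1\le a\le n_j$. Take layers $0,\ldots,2r$, each with positions $(x,y)\in\mathbb Z_M^2\times\mathbb Z_M^2$. Place a copy of $H_j$ at every position of layers $1,\ldots,2r-1$. Join layer $i-1$ to layer $i$ by edges of *level* $j+1$:

- For odd $i$, an edge labelled $a$ joins $(x,y)$ to $(x+u_a,y)$. It is attached to input $a$ of the copy at each end.
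- For even $i$, an edge labelled $b$ joins $(x,y)$ to $(x,y+u_b)$. It is attached to output $b$ of the copy at each end.

The ends of these edges in layers $0$ and $2r$ are distinct new vertices. They are the inputs and outputs of $H_{j+1}$.

Each starting position and each canonical pair $(a,b)$ of $H_j$ define a canonical path of $H_{j+1}$. It follows the labels $a,b,a,b,\ldots$ and crosses each copy canonically. The stated regularity is preserved, and $n_{j+1}=M^4n_j\le n_j^{13}$.

Give an edge of level $i$ the *base length* $(2r-1)^{i-1}$. On a canonical path of $H_j$, each level then contributes $L_j=2r(2r-1)^{j-1}$. Put $L=L_k\ge C^3$ and $\theta=1/(2r)$.

Form $G$ from two copies $H^+,H^-$ of $H_k$ by identifying corresponding ports. A canonical path $P$ has two versions, $P^+$ and $P^-$.

**Lemma 5.1.** *Give the level-1 edges of $G$ arbitrary lengths in $[1-\theta,1+\theta]$, and give the other edges their base lengths. A walk between the ends of $P$ that uses an edge of $H^\pm$ has length at least $\ell(P^\pm)$. Consequently every edge is a shortest path between its ends.*

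**Proof.** First consider an input–output walk in $H_j$. It crosses every layer, so by induction it has at least as many edges of each level as a canonical path. If it has more than $2r$ edges of level $j$, it has at least $2r+2$. Its length is then at least

$$jL_j-\theta L_j+2(2r-1)^{j-1}=jL_j+\theta L_j,$$

which bounds the length of every canonical path.

Suppose instead that it has exactly $2r$ such edges and joins a canonical pair with labels $(a,b)$. The $r$ vectors of its odd steps sum to $ru_a$. This holds over the integers, because $M$ is large. By strict convexity they all equal $u_a$, and the same argument applies to the even steps. So the walk joins a canonical pair in each copy that it visits. By induction, it is no shorter than the canonical path.

A walk in $G$ that uses both copies changes copies at a port. Its projection to $H_k$ therefore has more than $2r$ edges of level $k$, and the first estimate applies.

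Finally, every edge lies on some $P^\pm$. Replacing it by a shorter walk would contradict what we have just proved. ∎

Let $N$ be the number of canonical paths of $H_k$. Let $A$ be the incidence matrix whose rows are the level-1 edges of $H_k$ and whose columns are these paths.

**Lemma 5.2.** *There is a $p\in[0,1]^N$ such that $\|A(X-p)\|_1\ge NL/(200\sqrt C)$ for all $X\in\{0,1\}^N$.*

**Proof.** Two canonical paths of $H_{j+1}$ that share positions at least two layers apart have the same labels, and hence coincide. Distinct paths thus share at most two positions, which are consecutive, and their canonical pairs in a shared copy differ. By induction, distinct canonical paths of $H_k$ share at most $2^{k-1}\le C$ edges of level 1.

The matrix $A^{\mathsf T}A-LI$ therefore has nonnegative entries at most $C$ and row sums at most $LC$. Its squared Frobenius norm is at most $NLC^2$. So at most $4NC^2/L\le4NL^{-1/3}$ eigenvalues of $A^{\mathsf T}A$ lie below $L/2$. For large $C$ this gives

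$$\det(A^{\mathsf T}A+I)\ge(L/4)^N.$$

Append the rows of $I$ to $A$, obtaining $\hat A$. By Hadamard's inequality, its $N\times N$ minors have absolute value at most $C^{N/2}$. By the Cauchy–Binet formula, their absolute values sum to at least $(L/(4\sqrt C))^N$.

The zonotope $\{\hat A^{\mathsf T}x:\|x\|_\infty\le1\}$ has volume $2^N$ times this sum. Its polar is $B=\{z:\|\hat Az\|_1\le1\}$. By the Blaschke–Santaló inequality, the product of the two volumes is at most $(2\pi e/N)^N$. Hence

$$\operatorname{vol}B\le\big(4\pi e\sqrt C/(NL)\big)^N.$$

The dilate of $B$ by $NL/(100\sqrt C)$ has volume less than $2^{-N}$. Its translates by $\{0,1\}^N$ therefore miss some $p\in[0,1]^N$. The appended rows contribute at most $N$ to $\|\hat A(X-p)\|_1$, and the lemma follows. ∎

**Theorem 5.3.** *Let $C$ be a sufficiently large integer, and let $4\le k\le\log_2C$ be an integer. There is an instance with two-pin nets, on a connected undirected graph with at most $C^{2\cdot13^k}$ edges, that has a fractional routing of congestion at most $C$. Every integral routing of this instance has congestion at least*

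$$C-1+\frac{C^{1/2-3/k}}{800k}.\tag{5.1}$$

**Proof.** Take $p$ from Lemma 5.2. For each canonical path $P$, create a net on its ends. Route it with weight $p_P$ on $P^+$ and weight $1-p_P$ on $P^-$. For each edge, add nets on its two ends, routed along it, until its load lies in $(C-1,C]$.

Consider any integral routing. Set $X_P=1$ if the path chosen for $P$ uses an edge of $H^+$, and $X_P=0$ otherwise. Put $z=X-p$. Give the two copies of a level-1 edge $e$ the lengths

$$\ell(e^\pm)=1\pm\theta\operatorname{sgn}(Az)_e,$$

and give the other edges their base lengths. Then $\|\ell\|_1=2NkL/C$. By Lemma 5.1, the total length of the integral routing is at least

$$(C-1)\|\ell\|_1+\sum_Pz_P\big(\ell(P^+)-\ell(P^-)\big)=(C-1)\|\ell\|_1+2\theta\|Az\|_1.$$

Divide by $\|\ell\|_1$ and apply Lemma 5.2. The congestion is at least $C-1+\sqrt C/(400rk)$, which implies (5.1).

The graph has at most $2n_kkL$ edges, where $n_k\le C^{13^k}$ and $L\le C^k$. If it is disconnected, join its components by bridges, which no net can use. The stated size bound follows. ∎

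For fixed $a\ge1$ and large $m$, take $C=\lceil(\ln m)^a\rceil$ and $k=\lfloor\frac12\log_{13}\ln m\rfloor$. Then $C^{3/k}$ is bounded, and the graph has at most $m$ edges. The additive gap is $\Omega(\sqrt C/\log\log m)$, with an implied constant depending on $a$.

## 6. Conclusions

When $C$ is a sufficiently large fixed power of $\log m$, Theorems 2.1 and 5.3 place the worst additive gap between $\sqrt C/\log\log m$ and $\sqrt{C\log\log m}$, up to constant factors. Taking $k$ constant in Theorem 5.3 shows that the exponent $1/2$ cannot be lowered in a bound of the form $C^\beta(\log m)^{O(1)}$.

Our upper bound has two limitations. The exponent in the second term of (2.4) is large, so we obtain no improvement when $C$ is a small power of $\log m$. Also, the bound on the number of pins is used to limit the number of near pieces in a tree, and the proof does not cover larger nets. We do not know whether the error $O(\sqrt C)+(\log m)^{O(1)}$ is always attainable.
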